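# Verifying That Two Sets of Data Are Similar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes for reconciling similar sets assume that the symmetric difference of two sets of length-$n$ $q$-ary strings splits into $t$ blocks of Hamming diameter at most $\ell$. We ask how many bits are needed to check this assumption when the blocks may have any size and $q$ is a power of 2. With shared randomness and bounded error, the cost is bounded independently of $n$. For fixed $q$ and $\ell$, one message of $O(t^{\lfloor \ell/2\rfloor+1}\log 2t)$ bits suffices, and for long strings $\Omega(t^{\lfloor \ell/2\rfloor+1})$ bits are necessary in any number of rounds. For one block and fixed $q$, the cost is $\Theta(2^\ell)$. For $q>t$, the one-message exponent of $t$ becomes $\ell+1$. When the assumption holds and $q,t,\ell$ are fixed, $O(n\log n)$ bits also recover at most $t$ strings of the difference such that every other string of it is within distance $\ell$ of one of them.

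## I. Introduction

Let Host A hold a set $\mathcal S^A$ of $q$-ary strings of length $n$, and let Host B hold another such set $\mathcal S^B$. In set reconciliation, Host B must learn $\mathcal D=\mathcal S^A\triangle\mathcal S^B$ from a short message. When only $|\mathcal D|$ is bounded, codes and polynomial interpolation [2], [3] or invertible Bloom filters [4] do this with a number of bits proportional to $n|\mathcal D|$. Gabrys and Farnoud [1] showed that fewer bits can suffice if $\mathcal D$ is promised to be a union of $t$ blocks, each with at most $h$ strings and Hamming diameter at most $\ell$. In their application, a block consists of the unsynchronized versions of one document.

Neither host sees $\mathcal D$, so neither can tell by inspection whether the promise holds. We ask what it costs to find out. For ordinary reconciliation the answer is known: testing $|\mathcal D|\le t$ takes $\Theta(t\log t)$ bits [5], [6]. This is the case $\ell=0$ of our question. For larger $\ell$, even one block can carry $\binom{n}{\lfloor\ell/2\rfloor}$ bits of information, and its position is unknown. It is not evident that checking should be much cheaper than reconciling.

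We study the geometric part of the promise and place no limit on $h$. The hosts share random bits and may err with probability $1/3$. The contributions are as follows.

1. For fixed $q$ and $\ell$, we determine the cost up to a factor $O(\log 2t)$. It is $t^{\lfloor\ell/2\rfloor+1}$ for all large $n$, with or without interaction (Theorem 1).
2. For $t=1$ and fixed $q$, the cost is $\Theta(2^\ell)$ (Theorem 2).
3. For $q>t$, as happens when each field of a document is hashed to a long word, the one-message exponent is $\ell+1$ (Theorem 3).
4. Under the promise, and for fixed $q,t,\ell$, the hosts can find representatives of the changed documents with $O(n\log n)$ bits (Theorem 6). Full reconciliation needs $\Omega(n^{\lfloor\ell/2\rfloor})$ bits.

Our measure is communication, and we make no claim about running time.

We know of no earlier treatment of this question for general $\ell$. The closest work is of three kinds.

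- Chitnis et al. [7] solve $d$-uniform hitting set with solution size $t$ in $\tilde O(t^d)$ space in dynamic streams, and show that this is nearly optimal. There the input sets have bounded size and each class must share an element. Here the strings are arbitrary and a block is constrained only pairwise.
- Alon, Jin and Sudakov [8] proved that any intersection of Hamming balls of radius $\ell$ is determined by $2^{\ell+1}$ of them. Gao and Zhao proved the skew version of the underlying set-pair bound (see the account in [9]). These results give short certificates, but do not tell hosts who cannot see $\mathcal D$ how to find them.
- Göös, Harms, Imbach and Sokolov [10] express the condition $d_H(x,y)>\ell$ by a determinant, and expand it in minors to obtain an inner product of dimension at most $4^{\ell+1}$. We use their device, with the Hankel determinant of Peterson's decoder [11].

The main new step is a bound on the dimension spanned by the monomials in the syndromes of a block. It gives the exponent $\lfloor\ell/2\rfloor+1$ in place of the $2\ell+1$ that counting monomials would give.

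Section II sets up the model. Section III states the bounds and derives the lower ones. Section IV gives the scheme for one block, and Section V the scheme for $t$ blocks. Section VI treats the recovery of representatives, and Section VII lists open problems. Three proofs are deferred to the appendices.

## II. Model and Preliminaries

As in [1], $q$ is a power of 2. We write $d_H$ for Hamming distance and $\lg$ for $\log_2$. Throughout, $t\ge1$, $\ell\ge0$, and
$$m=\ell+1,\qquad r=\lfloor \ell/2\rfloor,\qquad k=r+1 .$$
Two strings are *far* if their distance exceeds $\ell$. A *block* is a set with no far pair.

**Definition 1.** A set $\mathcal D\subseteq\mathbb F_q^n$ is *coverable* if it is a union of at most $t$ blocks. The pair $(\mathcal S^A,\mathcal S^B)$ are *$(t,\ell)$-sets* if $\mathcal S^A\triangle\mathcal S^B$ is coverable.

These are the $(t,h,\ell)$-sets of [1, Definition 1] with $h$ unrestricted. We do not assume the identifier coordinates used in [1, Section V].

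**Example 1.** Let $t=\ell=2$ and $\mathcal D=\{11000,01100,00110,00011,10001\}$. Each block contains at most two of these strings, so $\mathcal D$ is not coverable. Yet no three of them are pairwise far. A verifier therefore cannot just search for $t+1$ far strings.

**Definition 2.** Consider protocols with shared randomness in which Host B decides whether $(\mathcal S^A,\mathcal S^B)$ are $(t,\ell)$-sets, with error at most $1/3$ on every input. Let $V_q^{\leftrightarrow}(t,\ell)$ be the least number of bits that suffices for every $n$. Define $V_q^{\to}(t,\ell)$ in the same way for a single message from Host A.

Each of our lower bounds holds for all sufficiently large $n$, by padding strings with zeros. We use three known results about protocols with shared randomness and error $1/3$.

- **Index** [12]. If Host A holds $X\subseteq[N]$ and Host B holds $i\in[N]$, deciding whether $i\in X$ with one message from Host A takes $\Omega(N)$ bits.
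- **Disjointness** [13]. Deciding whether two subsets of $[N]$ intersect takes $\Omega(N)$ bits in any number of rounds.
- **Hamming distance** [6]. Deciding whether two subsets of a sufficiently large universe differ in at most $t$ elements takes $\Omega(t\lg 2t)$ bits in any number of rounds.

The last result explains why we set $h$ aside. For $\ell\ge2$, a set of unit vectors splits into $t$ blocks of size at most $h$ exactly when it has at most $th$ elements. Enforcing $h$ thus contains a pure counting problem of cost $\Omega(th\lg 2th)$.

Randomness is essential. Let $Y$ be a set of $t+1$ pairwise far suffixes. Then $X\times Y$ and $X'\times Y$ are $(t,\ell)$-sets only if $X=X'$, so the problem contains equality testing on arbitrarily long inputs.

We also need an elementary identity, for which we claim no novelty. For an $m\times m$ matrix $M$, let $\phi(M)=(\det M_{T,T})_{T\subseteq[m]}$ be its vector of $2^m$ principal minors, the empty minor being 1. Put $\langle u,v\rangle=\sum_T u_Tv_{\bar T}$, where $\bar T=[m]\setminus T$.

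**Lemma 1.** If $M,M'$ are symmetric matrices over a field of characteristic 2, then $\det(M+M')=\langle\phi(M),\phi(M')\rangle$.

*Proof.* The standard expansion (see [10, Lemma 3.6]) has no signs in characteristic 2:
$$\det(M+M')=\sum_{|T|=|U|}\det M_{T,U}\,\det M'_{\bar T,\bar U}.$$
By symmetry the terms $(T,U)$ and $(U,T)$ are equal, so those with $T\ne U$ cancel. ∎

## III. Bounds on Information Exchange

Below, $c_0$ and $c_1$ are positive absolute constants.

**Theorem 1.** For all $q,t,\ell$,
$$\frac{c_0}{k}\,t^{k}\le V_q^{\to}(t,\ell)\le q^{c_1m}\,t^{k}\lg 2t,
\qquad
V_q^{\leftrightarrow}(t,\ell)\ge c_0\Big(\frac{t}{2k(k+1)}\Big)^{k}.$$

**Theorem 2.** For all $q,\ell$,
$$c_0\,2^\ell\le V_q^{\leftrightarrow}(1,\ell)\le V_q^{\to}(1,\ell)\le 240\cdot2^\ell\lg q .$$

**Theorem 3.** If $q>t$, then
$$\frac{c_0}{m}\,t^{m}\le V_q^{\to}(t,\ell)\le 2^{c_1m}\,t^{m}\lg 2t .$$

The upper bounds of Theorems 1 and 2 are proved in Sections V and IV, respectively. For Theorem 3, replace each symbol by the corresponding binary unit vector of length $q$. This *unit-vector encoding* doubles all distances. Hence $V_q^\to(t,\ell)\le V_2^\to(t,2\ell)$, and Theorem 1 applies.

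We turn to the lower bounds. If $\ell\le1$, distinct unit vectors are far, so a set of them is coverable exactly when it has at most $t$ elements. The Hamming distance bound then gives $\Omega(t\lg 2t)$. This settles $k=1$ in Theorem 1 and $m=1$ in Theorem 3. It also shows that the logarithm cannot be removed when $\ell\le 1$.

For Theorem 2, take $n=\ell+1$. Give Host A a subset of $\{0\}\times\{0,1\}^\ell$ and Host B a subset of $\{1\}\times\{0,1\}^\ell$. Two such strings are far exactly when they are complementary. The problem therefore contains Disjointness with $N=2^\ell$.

The other one-message bounds come from the next lemma.

**Lemma 2.** Let $d\ge2$. For strings in $\{0,\dots,t\}^d$ and $\ell=d-1$, verification with one message takes $\Omega(t^d/d)$ bits.

*Proof.* Here two strings are far exactly when they differ in every position. Let $a=\lceil t/d\rceil$ and $b=t+2-a$, and put
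$$X=\{0,\dots,a-1\}\times\{0,\dots,b-1\}^{d-1}.$$
Then $|X|\ge (t/d)\,\big(t(1-1/d)\big)^{d-1}\ge t^d/(\mathrm e\,d)$.

For $x\in X$, choose a set $Y_x$ of $t$ strings such that $Y_x\cup\{x\}$ uses every symbol once in every position, as follows.

- The $a-1$ strings whose first symbol is less than $a$ have all other symbols at least $b$.
- The remaining $b-1$ strings have all symbols after the first less than $b$.

This is possible because $a+b=t+2$. Note that $Y_x\cap X=\emptyset$.

Let $\mathcal S^A\subseteq X$ be arbitrary and let $\mathcal S^B=Y_x$. If $x\in\mathcal S^A$, then $\mathcal D$ contains $t+1$ pairwise far strings and is not coverable.

Suppose that $x\notin\mathcal S^A$. Start one block at each $y\in Y_x$, and place each $x'\in\mathcal S^A$ as follows. If $x'_1\neq x_1$, put it with the $y$ that has $y_1=x'_1$. Otherwise $x'_p\ne x_p$ for some $p\ge2$, and we put it with the $y$ that has $y_p=x'_p$. This $y$ has $y_1\ge a$.

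In a block with $y_1<a$, all strings share their first symbol. In a block with $y_1\ge a$, the added strings share the first symbol $x_1$, and each agrees with $y$ somewhere. So $\mathcal D$ is coverable. The protocol therefore solves Index on $X$. ∎

Taking $d=m$ gives the lower bound of Theorem 3. Taking $d=k$ and applying the unit-vector encoding gives the first lower bound of Theorem 1, because $2k-2\le\ell<2k$. The interactive lower bound of Theorem 1 is proved in Appendix A.

## IV. Verifying $(1,\ell)$-Sets

For one block, we must decide whether $\mathcal D$ contains a far pair. The idea is to write a random test for being far as an inner product. Bilinearity then lets Host B test all pairs of $\mathcal D$ at once.

Let $G\in\mathbb F_q^{m\times n}$ be uniformly random, and set $M(x)=G\operatorname{diag}(x)G^{\mathsf T}$. This matrix is symmetric and linear in $x$.

**Lemma 3.** If $d_H(x,y)\le\ell$, then $\det M(x+y)=0$. Otherwise $\det M(x+y)\ne0$ with probability greater than $0.08$.

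The proof is in Appendix B.

### A. Encoding

The hosts share $G$ and two independent uniformly random functions $g_1,g_2:\mathbb F_q^n\to\mathbb F_q$. Host A sends
$$w_j^A=\sum_{x\in\mathcal S^A}g_j(x)\,\phi(M(x)),\qquad j=1,2 .$$
This takes $4\cdot2^\ell\lg q$ bits.

### B. Decoding

1. Host B computes $w_1^B,w_2^B$ in the same way and sets $w_j=w_j^A+w_j^B$.
2. It accepts if $\langle w_1,w_2\rangle=0$.

**Theorem 4.** This scheme always accepts $(1,\ell)$-sets. It rejects every other pair with probability at least $1/50$.

*Proof.* Common strings cancel, so $w_j$ is a sum over $\mathcal D$. By Lemma 1,
$$\langle w_1,w_2\rangle=\sum_{x,y\in\mathcal D}g_1(x)\,g_2(y)\det M(x+y).$$
If $\mathcal D$ is a block, every determinant is zero. Otherwise, with probability greater than $0.08$, some determinant is nonzero. The right side is then a nonzero bilinear form in $(g_1,g_2)$. Its value is nonzero with probability at least $(1-1/q)^2\ge1/4$. ∎

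Sixty independent repetitions reduce the error below $1/3$. This completes the proof of Theorem 2.

## V. Verifying $(t,\ell)$-Sets

We first describe the ingredients. Host A will sum, with random weights, all monomials of bounded degree in the syndromes of its strings. These vectors are long. When $\mathcal D$ is coverable, however, the sum over $\mathcal D$ has few possible values, so a short hash of it is enough.

Set
$$\mu=2m-1,\qquad K=2tm^2,\qquad \rho=t\,q^\ell(256\,qt)^r .$$
Let $\mathbb F$ be any extension of $\mathbb F_q$ of size $Q$, and let $\alpha\in\mathbb F^n$. For $x\in\mathbb F_q^n$ and $s\in\mathbb F^\mu$, define
$$\sigma(x)=\Big(\sum_{i=1}^n x_i\alpha_i^{\,j}\Big)_{j=1}^{\mu},\qquad
\Delta(s)=\det\,(s_{a+b-1})_{a,b\in[m]} .$$

Give the variable $X_j$ weight $j$. Let $\mathcal P$ be the space of polynomials in $\mathbb F[X_1,\dots,X_\mu]$ all of whose monomials have weight at most $K$. Let $\Phi(s)$ list the values of all these monomials at $s$. For each $P\in\mathcal P$, the value $P(s)$ is then a fixed linear function of $\Phi(s)$. Note that $\Delta(X+s)$ has weight at most $m^2$ for every $s$.

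**Property 1.** If $d_H(x,y)\le\ell$, then $\Delta(\sigma(x)+\sigma(y))=0$ for all $\alpha$. Otherwise $\Delta(\sigma(x)+\sigma(y))$ is a nonzero polynomial in $\alpha$ of degree $m^2$.

*Proof.* Put $e=x+y$. The Cauchy–Binet formula gives
$$\Delta(\sigma(e))=\sum_{T\subseteq[n],\,|T|=m}\ \prod_{i\in T}e_i\alpha_i\prod_{\substack{i<j\\ i,j\in T}}(\alpha_i-\alpha_j)^2 .$$
A term is nonzero exactly when $T$ lies in the support of $e$. Each of its monomials involves precisely the variables indexed by $T$, so different terms do not cancel. ∎

The next property determines the length of the message. It is proved in Appendix C.

**Property 2.** For every $\alpha$ and every coverable set $\mathcal W$, the vectors $\Phi(\sigma(x))$, $x\in\mathcal W$, span a space of dimension at most $\rho$.

Together with the usual dimension argument for set pairs [14], it bounds the size of a minimal counterexample to the promise.

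**Lemma 4.** Every set that is not coverable has a subset of size at most $\rho+1$ that is not coverable.

*Proof.* Let $\mathcal D_0$ be a minimal subset that is not coverable. By Property 1, over a large enough field we can choose $\alpha$ so that $\Delta(\sigma(x)+\sigma(y))\ne0$ for all far pairs.

For $x\in\mathcal D_0$, partition $\mathcal D_0\setminus\{x\}$ into $t$ blocks. The $j$th block contains some $y_j$ far from $x$, since otherwise $x$ could join it. The polynomial $\prod_j\Delta(X+\sigma(y_j))\in\mathcal P$ vanishes on $\sigma(\mathcal D_0\setminus\{x\})$ but not at $\sigma(x)$. Hence the vectors $\Phi(\sigma(x))$, $x\in\mathcal D_0$, are linearly independent. Now apply Property 2 to $\mathcal D_0$ with one string removed. ∎

For fixed $q$ and $\ell$, the resulting bound $O(t^k)$ is tight. Schrijver's vertex-critical subgraphs of Kneser graphs [15] give minimal non-coverable sets of weight-$k$ strings with at least $t^k/k!$ members.

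Call $s,s'\in\mathbb F^\mu$ *compatible* if $\Delta(s+s')=0$. Every point is compatible with itself. A *cell* is a maximal set of pairwise compatible points. By Property 1, $\sigma$ maps every block into a cell.

**Property 3.**

(a) There are at most $Q^{\mu2^m}$ cells.

(b) Let $\Omega$ be a union of $t$ cells, not necessarily distinct, and let $L_\Omega=\operatorname{span}\Phi(\Omega)$. For any $t$ or fewer distinct points $s\notin\Omega$, the vectors $\Phi(s)$ are linearly independent modulo $L_\Omega$.

*Proof.* (a) By maximality, a cell consists of the points compatible with all of its members. By Lemma 1, compatibility is orthogonality of the vectors of principal minors of the two Hankel matrices. These vectors have length $2^m$, so a cell is determined by a list of $2^m$ of its members.

(b) Fix one of the points, $s$. The $j$th cell contains some $s^{(j)}$ incompatible with $s$. For each other point $s'$, choose an index $i$ with $s_i\ne s'_i$. Multiply the corresponding factors $X_i+s'_i$ and the $t$ factors $\Delta(X+s^{(j)})$. The product has weight at most $(t-1)\mu+tm^2\le K$. It vanishes on $\Omega$ and at the other points, but not at $s$. ∎

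### A. Encoding

Let $Q$ be the least power of $q$ with $Q\ge 8m^2(\rho+1)^2$, so that $Q\ge32$. Put $J=\mu2^m+1$. The hosts share three independent, uniformly random objects:

- a vector $\alpha\in\mathbb F^n$;
- a function $g:\mathbb F_q^n\to\mathbb F^J$;
- an $\mathbb F$-linear map $H$ from the space of matrices $u$ defined below to $\mathbb F^{(\mu+J)\rho+1}$.

Host A proceeds as follows.

1. Compute the $J$-column matrix $u^A=\sum_{x\in\mathcal S^A}\Phi(\sigma(x))\,g(x)^{\mathsf T}$.
2. Send $w^A=H(u^A)$.

Since $\mu+J=O(m2^m)$ and $\lg Q=O(m\lg 2qt)$, the message has
$$\big((\mu+J)\rho+1\big)\lg Q\le q^{O(m)}\,t^k\lg 2t$$
bits.

### B. Decoding

Let $\mathcal Y$ be the set of $J$-column matrices whose columns all lie in $\operatorname{span}\Phi(\sigma(\mathcal W))$ for some one coverable set $\mathcal W$. Host B can construct $\mathcal Y$ from $\alpha$.

1. Host B computes $w^B$ from $\mathcal S^B$ and sets $w=w^A+w^B$.
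2. It accepts if $w\in H(\mathcal Y)$.

**Theorem 5.** This scheme always accepts $(t,\ell)$-sets. It accepts any other pair with probability at most $1/4$.

*Proof.* We have $w=H(u)$, where $u=\sum_{x\in\mathcal D}\Phi(\sigma(x))g(x)^{\mathsf T}$. If $\mathcal D$ is coverable, then $u\in\mathcal Y$ and Host B accepts.

Suppose that $\mathcal D$ is not coverable. By Lemma 4, fix a non-coverable $\mathcal D_0\subseteq\mathcal D$ with $|\mathcal D_0|\le\rho+1$. We first show that $u\in\mathcal Y$ is unlikely.

By Property 1 and the Schwartz–Zippel lemma, every far pair of $\mathcal D_0$ has incompatible syndromes, except with probability at most $\binom{\rho+1}{2}m^2/Q\le1/16$. Fix an $\alpha$ for which this holds. Then no union of $t$ cells contains $\sigma(\mathcal D_0)$, because the preimages of the cells would split $\mathcal D_0$ into $t$ blocks.

Let $\Sigma=\sigma(\mathcal D)$. For $s\in\Sigma$, let $z_s$ be the sum of $g(x)$ over the $x\in\mathcal D$ with $\sigma(x)=s$. The $z_s$ are independent and uniform in $\mathbb F^J$, and
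$$u=\sum_{s\in\Sigma}\Phi(s)\,z_s^{\mathsf T}.$$

If $u\in\mathcal Y$, then the columns of $u$ lie in $L_\Omega$ for some union $\Omega$ of $t$ cells. There are two cases.

*Case 1: $|\Sigma\setminus\Omega|\le t$.* Property 3(b) forces $z_s=0$ for every $s\in\Sigma\setminus\Omega$. At least one such $s$ lies in $\sigma(\mathcal D_0)$. The event that $z_s=0$ for some $s\in\sigma(\mathcal D_0)$ does not depend on $\Omega$, and has probability at most $(\rho+1)/Q\le1/16$.

*Case 2: $|\Sigma\setminus\Omega|>t$.* Fix such an $\Omega$, choose $t$ points of $\Sigma\setminus\Omega$, and condition on all the other $z_s$. By Property 3(b), at most one choice of the remaining $t$ vectors puts the columns of $u$ in $L_\Omega$. This has probability at most $Q^{-tJ}$. By Property 3(a) there are at most $Q^{t(J-1)}$ sets $\Omega$. So this case has total probability at most $Q^{-t}\le1/16$.

Thus $u\in\mathcal Y$ with probability at most $3/16$.

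It remains to bound the error of the hash. By Property 2, every member of $\mathcal Y$ can be written as $\sum_{p=1}^{\rho}\Phi(s_p)v_p^{\mathsf T}$ with $s_p\in\mathbb F^\mu$ and $v_p\in\mathbb F^J$. Hence $|\mathcal Y|\le Q^{(\mu+J)\rho}$. If $u\notin\mathcal Y$, a union bound over $\mathcal Y$ shows that $H(u)\in H(\mathcal Y)$ with probability at most $1/Q\le1/16$. ∎

This proves the upper bound of Theorem 1.

## VI. Recovering a Center Set

The decoder of [1] first finds the offsets within each block, and then finds a center set consisting of one string per block. We show that centers can be found without paying for the offsets.

**Theorem 6.** Suppose that $(\mathcal S^A,\mathcal S^B)$ are $(t,\ell)$-sets. With shared randomness and one message of
$$q^{O(m)}\,t^{k+1}\,n\,\lg(2t)\,\lg(2nt)$$
bits, Host B can find, with probability at least $3/4$, a set $\mathsf{Cen}\subseteq\mathcal D$ of at most $t$ strings such that every string of $\mathcal D$ is within distance $\ell$ of one of them.

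If strings in different blocks are always far, $\mathsf{Cen}$ has exactly one string from each block. For fixed $q,t,\ell$ the message has $O(n\log n)$ bits. By comparison, take $\mathcal S^B=\emptyset$. A singleton $\mathcal S^A$ shows that $\Omega(n)$ bits are needed to find $\mathsf{Cen}$. An arbitrary set $\mathcal S^A$ of weight-$r$ strings shows that $\Omega\big(\binom nr\big)$ bits are needed to find all of $\mathcal D$.

*Proof.* We may assume that $\ell\le n$ and $t\le q^n$. By the covering step in Appendix C, $|\mathcal D|\le tq^\ell(qn)^r$. Put
$$L=\big\lceil\lg\big(2tq^\ell(qn)^r\big)\big\rceil,\qquad N=t\,\lceil8\ln 8t\rceil\,(L+1).$$
Let $Q$ be the least power of $q$ exceeding both $m^2q^n$ and $8N$. Then $\lg Q=O(n\lg q)$. By Property 1 and a union bound, we can fix $\alpha$ so that $\Delta(\sigma(x)+\sigma(y))\ne0$ for all far pairs. Fix also an injection $\xi:\mathbb F_q^n\to\mathbb F$.

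For any $g:\mathbb F_q^n\to\mathbb F$, Property 2 places $u_g=\sum_{x\in\mathcal D}g(x)\Phi(\sigma(x))$ in a fixed set of size at most $Q^{2m\rho}$. By a union bound over pairs, some linear map into $\mathbb F^{4m\rho}$ is injective on this set. So $4m\rho\lg Q$ bits from Host A reveal $u_g$. Host B can then compute $\sum_{x\in\mathcal D}g(x)P(\sigma(x))$ for any $P\in\mathcal P$ that it chooses later.

Host B starts with $\mathsf{Cen}=\emptyset$ and runs $t$ rounds. In each round it sets
$$F(x)=\prod_{y\in\mathsf{Cen}}\Delta(\sigma(x)+\sigma(y)).$$
The support $\mathcal D'$ of $F$ in $\mathcal D$ consists of the strings that are far from all of $\mathsf{Cen}$. Host B looks for one of them by the standard subsampling method (see [16]).

A *trial at level $i$* uses a random set $T\subseteq\mathbb F_q^n$ that contains each string independently with probability $2^{-i}$, and a uniformly random function $\theta:\mathbb F_q^n\to\mathbb F$. From the three weight functions $\mathbf 1_T$, $\mathbf 1_T\xi$ and $\mathbf 1_T\theta$, Host B obtains
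$$(a_0,a_1,a_2)=\sum_{y\in\mathcal D'\cap T}F(y)\,\big(1,\xi(y),\theta(y)\big).$$
It reports $x$ if $a_0\ne0$, $a_1=a_0\xi(x)$ and $a_2=a_0\theta(x)$.

If $\mathcal D'\cap T$ is empty, nothing is reported. If it is a singleton, that string is reported. If it is larger, a report has probability at most $1/Q$, because the candidate $x$ does not depend on $\theta$.

Each round uses $\lceil8\ln8t\rceil$ fresh trials at every level $0,\dots,L$. It adds one reported string, if there is one, to $\mathsf{Cen}$. If $\mathcal D'\neq\emptyset$, consider the level with $2|\mathcal D'|\le2^i<4|\mathcal D'|$. A trial there isolates one string with probability at least $3/16$, so the round reports nothing with probability at most $1/(8t)$. The total failure probability is at most $1/8+N/Q\le1/4$.

When no failure occurs, the strings of $\mathsf{Cen}$ are pairwise far. A coverable set has at most $t$ pairwise far strings, so after $t$ rounds no string of $\mathcal D$ is far from all of $\mathsf{Cen}$. The weight functions do not depend on $\mathsf{Cen}$, so Host A can send everything at once. This takes $12Nm\rho\lg Q$ bits, which is within the stated bound. ∎

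## VII. Conclusion

With shared randomness, the cost of checking that a symmetric difference splits into $t$ blocks of diameter $\ell$ is bounded in terms of $t$ and $\ell$ alone. We found the exponent of $t$ for fixed alphabets and, with one message, for alphabets larger than $t$. We also found the exact order of the cost for one block over a fixed alphabet.

Three questions remain open. Is the factor $\lg 2t$ needed when $\ell\ge2$? What is the exponential growth rate in $\ell$ for fixed $t\ge2$? How does the exponent of $t$ move from $\lfloor\ell/2\rfloor+1$ to $\ell+1$ as $q$ grows with $t$?

## Appendix A. The Interactive Lower Bound in Theorem 1

Let $k\ge2$, and identify $k$-subsets of a large ground set with their indicator strings. Since $2k-2\le\ell<2k$, blocks of such strings are exactly intersecting families. We embed Disjointness by means of vertex-cover gadgets, in the spirit of [17].

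Put
$$w=2k+2,\qquad b=\lfloor t/(kw)\rfloor+1,\qquad t_0=kw(b-1).$$
If $b=1$ the claimed bound is trivial, so assume that $b\ge2$. Take $k$ vertex-disjoint complete $b$-partite graphs $G_1,\dots,G_k$ with parts of size $w$. Form a family $\mathcal Z$ of $k$-sets as follows.

- For each edge $E$, include $tk+1$ sets $E\cup P$, where each petal $P$ consists of $k-2$ elements used nowhere else. If $k=2$, include just $E$.
- Include $t-t_0$ padding sets, each made of $k$ elements used nowhere else.

For $i=(i_1,\dots,i_k)\in[b]^k$, let $A_i$ consist of the first vertex of part $i_j$ of $G_j$, for each $j$. Define $B_i$ in the same way using second vertices. Given $X,Y\subseteq[b]^k$, set
$$\mathcal S^A=\mathcal Z\cup\{A_i:i\notin X\},\qquad \mathcal S^B=\{B_i:i\notin Y\}.$$
These families are disjoint. We claim that their union $\mathcal D$ is coverable if and only if $X\cap Y\ne\emptyset$. Disjointness then gives the lower bound $\Omega(b^k)$, and $b>t/(2k(k+1))$.

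Suppose that $i\in X\cap Y$. For each of the $t_0$ vertices outside the parts $i_1,\dots,i_k$, take the block of all sets containing that vertex. These blocks cover every set coming from an edge, and every $A_{i'}$ and $B_{i'}$ with $i'\ne i$. The padding sets use the other $t-t_0$ blocks.

Conversely, suppose that $\mathcal D$ is partitioned into at most $t$ blocks. Each padding set is alone in its block, which leaves at most $t_0$ blocks.

For each edge $E$, choose a block containing at least $k+1$ of the sets $E\cup P$, or containing $E$ itself if $k=2$. Say that this block *owns* $E$. Every member of the owner meets $E$, because a $k$-set cannot meet $k+1$ disjoint petals. In particular, the edges owned by one block pairwise intersect, and so lie in one $G_j$.

If a block owns more than $k+1$ edges, they form a star. Every member of the block then contains the center of the star, since otherwise it would contain all the leaves. Call such a block *centered*.

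Let $t_j$ be the number of blocks owning edges of $G_j$, and let $n_j$ of them be uncentered. Let $U_j$ be the set of vertices of $G_j$ that are not centers, and put $u=|U_j|$. Then
$$t_j\ge wb-u+n_j ,$$
and all edges inside $U_j$ are owned by uncentered blocks.

If $u>w$, there are at least $u(u-w)/2$ such edges. Then $n_j\ge u(u-w)/(2k+2)>u-w$, so $t_j>w(b-1)$. If $u\le w$, then $t_j\ge w(b-1)$, and equality requires $u=w$ and $n_j=0$. In that case $U_j$ is an independent set of size $w$, and hence is a part.

Since $\sum_jt_j\le t_0$, equality holds for every $j$. So each $U_j$ is a part, say part $i_j$, and every non-padding block is centered outside these parts. Neither $A_i$ nor $B_i$ contains a center, so neither belongs to $\mathcal D$. Hence $i\in X\cap Y$. ∎

## Appendix B. Proof of Lemma 3

Let $d=d_H(x,y)$. Every element of $\mathbb F_q$ is a square, so $M(x+y)=WW^{\mathsf T}$ with $W$ uniform in $\mathbb F_q^{m\times d}$. If $d<m$, this matrix is singular.

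Let $d\ge m$. We must bound the probability that $WW^{\mathsf T}$ is nonsingular. Asymptotic results of this kind are known for hulls of random codes [18]. We give a direct estimate that holds for all parameters. Put $\gamma=\prod_{i\ge1}(1-2^{-i})>0.288$ and $p_d=\Pr[WW^{\mathsf T}=I]$.

In characteristic 2 we have $v\cdot v=(v\cdot\mathbf 1)^2$. Given orthonormal rows $v_1,\dots,v_{j-1}$, the next row extends them exactly when
$$v_j\cdot\mathbf 1=1\quad\text{and}\quad v_j\cdot v_i=0\ \text{ for } i<j .$$
This system has no solution if $\mathbf 1$ lies in the span of the earlier rows, and $q^{d-j}$ solutions otherwise.

At most one solution puts $\mathbf 1$ in the span of $v_1,\dots,v_j$, since this forces $\mathbf 1=v_1+\dots+v_j$. Avoiding that solution for each $j<m$ gives
$$\gamma\,q^{-m(m+1)/2}\le p_d\le q^{-m(m+1)/2}.$$

For invertible $P$, the matrix $P^{-1}W$ is uniform, so $\Pr[WW^{\mathsf T}=PP^{\mathsf T}]=p_d$. The number of distinct matrices $PP^{\mathsf T}$ is
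$$\frac{|GL_m(\mathbb F_q)|}{|\{P:PP^{\mathsf T}=I\}|}\ge\frac{\gamma q^{m^2}}{p_m\,q^{m^2}}\ge\gamma\,q^{m(m+1)/2}.$$
All of them are nonsingular. The required probability is therefore at least $\gamma^2>0.08$. ∎

## Appendix C. Proof of Property 2

We cover each block by few balls, and then bound the dimension on one ball.

*Covering step.* Let $x_0,y_0$ be strings of a block at the maximum distance $d\le\ell$, and let $U$ be the set of positions where they differ. Suppose that a string $x$ of the block differs from $x_0$ in $\omega$ positions outside $U$. In each position of $U$, the string $x$ differs from $x_0$ or from $y_0$. Hence
$$d+2\omega\le d_H(x,x_0)+d_H(x,y_0)\le2d ,$$
so $\omega\le r$. The block is thus covered by the radius-$r$ balls around the $q^d$ strings that agree with $x_0$ outside $U$. A coverable set lies in at most $tq^\ell$ balls of radius $r$.

*One ball.* It suffices to show that the functions $x\mapsto P(\sigma(x))$, $P\in\mathcal P$, form a space of dimension at most $(256qt)^r$ on any ball of radius $r$. This is clear for $r=0$, so let $r\ge1$.

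Let the ball have center $c$, and write $x=c+e$. List the pairs $(e_i,\alpha_i)$ with $e_i\ne0$, and pad with $(0,0)$ to obtain $r$ pairs $(\varepsilon_p,\beta_p)\in\mathbb F_q\times\mathbb F$. Then
$$\sigma_j(x)=\sigma_j(c)+\sum_{p=1}^r\varepsilon_p\beta_p^{\,j}.$$
So $P(\sigma(x))$ is given by a polynomial in the $\varepsilon_p$ and $\beta_p$. This polynomial has total degree at most $K$ in the $\beta_p$, and is invariant under permutations of the pairs. Reducing by $\varepsilon_p^q=\varepsilon_p$ preserves both facts. The reduced polynomial is a linear combination of orbit sums of monomials
$$\prod_{p=1}^r\varepsilon_p^{a_p}\beta_p^{b_p},\qquad 0\le a_p<q,\quad \sum_pb_p\le K .$$

An orbit is determined by the multiset of the $r$ integers $qb_p+a_p$. Sort these integers and add $0,1,\dots,r-1$ to them in order. This gives an $r$-element set of nonnegative integers whose sum is at most $\Lambda=qK+qr+\binom r2$. Each such set has $r!$ orderings, so the number of orbits is at most
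$$\frac1{r!}\binom{\Lambda+r}{r}\le\frac{(\Lambda+r)^r}{(r!)^2}\le\Big(\frac{\mathrm e^2(\Lambda+r)}{r^2}\Big)^{r}.$$
Since $m\le2r+2\le4r$, we have $K\le32tr^2$ and $\Lambda+r\le34\,qtr^2$. As $34\,\mathrm e^2<256$, the dimension is at most $(256qt)^r$. ∎
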